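\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Fn}{\mathbb F_n}
\newcommand{\I}{\mathcal I}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{How wrong can a true assumption make the maximum likelihood estimator of a normal mixture?\\[1ex]
\large A sharp bound of one quarter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ritov showed that a correct restriction on the random location and scale of a normal mixture can make the generalized maximum likelihood estimator of the observed distribution inconsistent. We determine how large the error can be. For every mixing distribution and every sequence of correct support restrictions, even data dependent ones, all weak limit points of the estimator are within total variation distance $1/4$ of the truth. An event of probability $u\le1/2$ keeps probability at least $u^2$. Both bounds are sharp, and the first has a finite sample version for distribution functions. When the location is restricted to a half line we find the limit exactly. A lower bound $a_n$ on the scale restores consistency if and only if $na_n\to\infty$, unless the set of locations is null or the whole line. No vanishing lower bound guarantees the $\sqrt n$ rate.
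\end{abstract}

\noindent\textbf{Keywords:} GMLE, Inconsistency, Normal mixture, Sieve

\section{Introduction}

Examples of an inconsistent maximum likelihood estimator (MLE), such as those of \cite{Bahadur}, usually end once the limit is seen to differ from the truth. The size of the difference varies. Consider the continuous densities on $(-1,1)$ that are bounded by 2. Every member of this convex class is an $L_1$ limit of members that equal 2 at all the observations. Hence an MLE may converge to a distribution that is singular with respect to the true one, which is the largest error possible.

The star-shaped distributions behave better. This family is not dominated, and one uses the generalized MLE (GMLE) of \cite{KW}, which compares two candidates through their densities with respect to their sum. For a uniform sample, the GMLE of the distribution function converges to $y^2$ instead of $y$ \citep{BBBB}. The estimator is wrong, but by no more than $1/4$.

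\cite{Ritov} found an inconsistent GMLE in the basic measurement model $Y=X+S\eps$, where $\eps$ is standard normal and $(X,S)$ has an unknown distribution $\Pi$. If nothing is assumed about $\Pi$, the GMLE of the distribution $F$ of $Y$ is the empirical distribution. If we assume, correctly, that $X\le0$ and $S\in\{0,1\}$, the GMLE is inconsistent. When $Y$ is standard normal, his formula shows that the estimate of $P(Y>0)$ tends to $1/4$. So a true assumption can cost $1/4$. Could a more damaging true assumption cost more?

We prove that no assumption on the support of $\Pi$ can. The statement needs no condition on $\Pi$. The assumed support may be any closed set that contains the true one, and an adversary may choose it after seeing the data. The bound is sharp at every $\Pi$ with compact support and positive scales. We then compute the limit when $X\le0$ and $S$ ranges over an interval. Finally we examine a remedy proposed in Ritov's Remark 4, bounding $S$ from below, and find how fast the bound may tend to zero.

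The classical consistency theory for mixtures \citep{KW,Pfanzagl,Chen} needs a likelihood that is continuous in the parameter, and this fails at $S=0$. The theory of misspecified convex models \citep{Patilea} also describes wrong limits, but there the truth is outside a fixed dominated model, whereas here it is inside the model. We know of no earlier bound on the size of the inconsistency. Vanishing lower bounds on the scale were studied for density estimation by \cite{GH}, \cite{GW} and \cite{GV}. For mixtures with a fixed number of components, \cite{TT} showed that a bound as small as $\exp(-n^d)$, $0<d<1$, gives consistency.

We estimate $F$ and not $\Pi$. The latter is unidentifiable whenever the parameter set has an interior point, even if the set is bounded \citep{LBRH,NN}. In particular, we make no use of the identifiability statement in \cite{Ritov}.

\section{On the likelihood equations of the normal mixture model}

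Let $\theta=(x,s)\in\R\times[0,\infty)$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $s>0$ and a mixing distribution $Q$ put
\[
k_\theta(y)=\frac1s\varphi\Bigl(\frac{y-x}s\Bigr),\qquad
f_Q=\int_{s>0}k_\theta\,dQ(\theta),\qquad R_Q(A)=Q(A\times\{0\}).
\]
The mixture generated by $Q$ is $R_Q+f_Q\,dy$. The kernels are positive and jointly continuous. Those with $s\ge\delta>0$ are uniformly bounded and equicontinuous. For all $\eta,M>0$,
\begin{equation}\label{kernel}
\lim_{s\to0}\ \sup_{|y-x|\ge\eta}k_\theta(y)=0,\qquad
\lim_{|x|+s\to\infty}\ \sup_{|y|\le M}k_\theta(y)=0 .
\end{equation}

We observe i.i.d.\ $Y_1,\dots,Y_n$ from $F=R_\Pi+f\,dy$, where $f=f_\Pi$, and $\Fn$ is their empirical distribution. We use one symbol for a distribution and its distribution function, $\mu|_A$ for the restriction of a measure, $|A|$ for Lebesgue measure, and $\R_-=(-\infty,0]$.

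A closed set $\Theta\subseteq\R\times[0,\infty)$ is \emph{valid} if it contains $\supp\Pi$. Let
\[
q=\Pi(S>0).
\]
We assume $q>0$, since otherwise the GMLE over any valid set is $\Fn$. We call $\Pi$ \emph{regular} if its support is a compact subset of $\R\times(0,\infty)$. In that case $q=1$, $f$ is bounded, $F$ has sub-Gaussian tails, and $|f'(y)/f(y)|\le C(1+|y|)$. The constants $c,C>0$ may change from line to line. They never depend on $n$, $\Theta$ or the sample.

Given a valid $\Theta$, let $Z=\{x:(x,0)\in\Theta\}$. At an observation in $Z$, a mixture with an atom there is infinitely more likely than one without. Outside $Z$ every mixture over $\Theta$ has a continuous density. Thus, as in \cite{Ritov}, a GMLE $\hat\Pi_n$ is a maximizer of
\begin{equation}\label{lik}
\ell(Q)=\sum_{Y_i\in Z}\log R_Q\{Y_i\}+\sum_{Y_i\notin Z}\log f_Q(Y_i)
\end{equation}
over the distributions on $\Theta$. If $Z$ is empty, this is an ordinary MLE. A maximizer exists: by \eqref{kernel}, $\ell$ is upper semicontinuous on the vaguely compact set of sub-probability measures on $\Theta$, and a maximizer over this set has mass one. Write $\hat f_n=f_{\hat\Pi_n}$, $\hat R_n=R_{\hat\Pi_n}$ and $\hat F_n=\hat R_n+\hat f_n\,dy$.

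Our main tool is the measure
\[
W_n=\frac1n\sum_{Y_i\notin Z}\frac{\delta_{Y_i}}{\hat f_n(Y_i)} .
\]
The first lemma is the gradient condition of \cite{Lindsay}, written in terms of $W_n$.

\begin{lem}\label{lem:kkt}
For $s>0$ let $D_n(\theta)=\int k_\theta\,dW_n$. Then $D_n\le1$ on $\Theta\cap\{s>0\}$, with equality $\hat\Pi_n$-almost everywhere on that set. Moreover,
\begin{equation}\label{kkt}
\hat R_n=\Fn|_Z,\qquad \hat f_nW_n=\Fn|_{Z^c},\qquad \int f\,dW_n\le q .
\end{equation}
\end{lem}

\begin{proof}
For $x\in Z$ let $D_n(x,0)=\Fn\{x\}/\hat R_n\{x\}$ if $x$ is an observation, and $D_n(x,0)=0$ if it is not. For $\theta\in\Theta$, the derivative of $\ell((1-t)\hat\Pi_n+t\delta_\theta)$ at $t=0$ is $n(D_n(\theta)-1)$. Hence $D_n\le1$ on $\Theta$. Since $\int D_n\,d\hat\Pi_n=1$, equality holds $\hat\Pi_n$-almost everywhere. On $\{s=0\}$ this says that $\hat R_n=\Fn|_Z$. The second relation is the definition of $W_n$. Finally, $\int f\,dW_n=\int_{s>0}D_n\,d\Pi\le q$, because $\Theta$ is valid.
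\end{proof}

The density $\hat f_n$ may have spikes of all widths, and the likelihood itself need not converge. The measures $W_n$, however, do have limits. The next lemma shows that the components whose scales vanish contribute the same measure to the limit of $\Fn$ as to the limit of $\hat F_n$.

Let $Z_0=\{x:(x,0)\in\supp\Pi\}$, and let $T\subseteq Z_0$ be the countable set of atoms of $F$. Let $\Omega_0$ be the event that $\Fn\to F$ and $\Fn|_{Z_0^c}\to F|_{Z_0^c}$ weakly, and that $\Fn|_T\to F|_T$ in total variation. It has probability one and does not depend on the parameter sets.

\begin{lem}\label{lem:limit}
Fix a sample sequence in $\Omega_0$, valid sets $\Theta_n$, and GMLEs $\hat\Pi_n$ over them. Every subsequence has a further subsequence along which $\hat\Pi_n$ converges weakly to a distribution $\Pi_\infty$ and $W_n$ converges vaguely to a measure $W$. Put $g=f_{\Pi_\infty}$ and $R=R_{\Pi_\infty}$. Along this subsequence,
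\[
\hat F_n\to G=R+g\,dy\quad\text{weakly}.
\]
Either $g\equiv0$ and $F=G=R$, or $g>0$ everywhere and $W$ has a Lebesgue density $w$ such that
\begin{equation}\label{limit}
F=R+gw\,dy,\qquad \int gw^2\le\int fw\le q .
\end{equation}
\end{lem}

\begin{proof}
The function $f$ is positive and, by Fatou's lemma, lower semicontinuous. It is therefore bounded away from zero on compact sets, and \eqref{kkt} gives $m_M=\sup_nW_n[-M,M]<\infty$ for every $M$. For a Borel set $B\subseteq\{s>0\}$, Lemma \ref{lem:kkt} gives
\[
\hat\Pi_n(B)=\int_B\int k_\theta\,dW_n\,d\hat\Pi_n(\theta)
\le m_M\sup_{\theta\in B,\,|y|\le M}k_\theta(y)+\Fn(|y|>M).
\]
Together with \eqref{kernel} and $\hat R_n\le\Fn$, this shows that $\hat\Pi_n$ is tight. So the subsequence exists. Along it $\hat F_n\to G$, because $N(x,s^2)$ is weakly continuous in $(x,s)$. Also $\int f\,dW\le q$, by lower semicontinuity.

We now separate small scales from large ones. Let $\chi_\delta(s)=\min\{1,(s/\delta-1)_+\}$ and
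\[
g_{n,\delta}=\int\chi_\delta(s)k_\theta\,d\hat\Pi_n,\qquad
g_\delta=\int\chi_\delta(s)k_\theta\,d\Pi_\infty .
\]
By weak convergence and equicontinuity, $g_{n,\delta}\to g_\delta$ locally uniformly. Also $g_\delta\uparrow g$ as $\delta\downarrow0$. Let $0\le\psi\le1$ be continuous with compact support and modulus of continuity $\omega$. Since $\Fn=\hat R_n+\hat f_nW_n$ and $D_n=1$ almost everywhere under $\hat\Pi_n$,
\begin{equation}\label{split}
\int\psi\,d\Fn=\int\psi g_{n,\delta}\,dW_n+\int(1-\chi_\delta(s))\psi(x)\,d\hat\Pi_n+e_n,
\end{equation}
where
\[
e_n=\int_{s>0}(1-\chi_\delta(s))\int\bigl(\psi(y)-\psi(x)\bigr)k_\theta(y)\,dW_n(y)\,d\hat\Pi_n(\theta).
\]
Split this double integral according to whether $|y-x|<\eta$ and whether $|y|\le M$. We get
\[
|e_n|\le\omega(\eta)+m_M\sup_{s\le2\delta,\,|y-x|\ge\eta}k_\theta(y)+\Fn(|y|>M).
\]
In \eqref{split} let $n\to\infty$, then $\delta\to0$, and finally $\eta\to0$ and $M\to\infty$. By \eqref{kernel} the error vanishes, and $F=R+gW$. This settles the case $g\equiv0$.

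Otherwise $g>0$ everywhere. Validity gives $Z_0\subseteq Z$ for each $\Theta_n$, so $g_{n,\delta}W_n\le\Fn|_{Z_0^c}$. In the limit, $gW\le F|_{Z_0^c}\le f\,dy$. Hence $W$ has a density $w$ with $gw\le f$ almost everywhere, and \eqref{limit} follows.
\end{proof}

\section{The error of the generalized maximum likelihood estimator}

By Lemma \ref{lem:limit}, the asymptotic error is $F-G=g(w-1)\,dy$. The fact that the truth was among the candidates bounds the second moment of $w$ under $g$. These two facts give the main result.

\begin{thm}\label{th:quarter}
\leavevmode
\begin{enumerate}
\item Let $\Pi$ be arbitrary. With probability one, the following holds simultaneously for all sequences of valid sets $\Theta_n$ and all choices of the GMLE. The sequence $\hat F_n$ is tight, and each of its weak limit points $G$ satisfies, for all Borel sets $A$,
\begin{equation}\label{quarter}
|G(A)-F(A)|\le\frac q4\le\frac14,\qquad\text{and}\qquad
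G(A)\ge F(A)^2\ \text{ if }F(A)\le\frac12 .
\end{equation}
Moreover, $\limsup_n\|\hat F_n-F\|_\infty\le q/4$.

\item Let $\Pi$ be regular and $\Delta=\|\Fn-F\|_\infty$. For every $n$, every sample and every valid $\Theta$,
\[
\|\hat F_n-F\|_\infty\le\frac14+C\Delta\log^2(e/\Delta),
\]
where $C$ depends only on $\Pi$. The second term is $O_P(n^{-1/2}\log^2n)$.

\item Both bounds in \eqref{quarter} are sharp at every regular $\Pi$. For any $u\in(0,1)$ and $\eta>0$ there are a valid $\Theta$ and an open set $A$ such that $|F(A)-u|\le\eta$ and, almost surely, $G(A)\le(u+\eta)^2$ for every limit point $G$ of the GMLE over $\Theta$.
\end{enumerate}
\end{thm}

\begin{proof}
We work on $\Omega_0$ and take $G$ as in Lemma \ref{lem:limit}. If $g\equiv0$ then $G=F$. Otherwise put $\alpha=\int_Agw$ and $\beta=\int_Ag$. By the Cauchy--Schwarz inequality and \eqref{limit}, $\alpha^2\le q\beta$. Therefore
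\[
F(A)-G(A)=\alpha-\beta\le\alpha-\frac{\alpha^2}q\le\frac q4 .
\]
The same applies to $A^c$, which gives the first bound. If $F(A)\le1/2$, then $\alpha\le F(A)$ implies $\alpha-\alpha^2/q\le\alpha-\alpha^2\le F(A)-F(A)^2$. This gives the second.

Suppose next that $|\hat F_n(t_n)-F(t_n)|\to\gamma$ along a subsequence. We may assume that $\hat F_n\to G$, that $t_n\to t\in[-\infty,\infty]$, and that $F(A_n)-\hat F_n(A_n)\to\gamma$, where $A_n$ is always $(-\infty,t_n]$ or always $(t_n,\infty)$. Let $A$ be $(-\infty,t)$ or $(t,\infty)$, respectively. The measures $\hat F_n-\Fn|_T$ are nonnegative by \eqref{kkt}, and they converge weakly to $G-F|_T$. The measure $F-F|_T$ has no atoms. Thus
\[
\liminf_n(\hat F_n-\Fn|_T)(A_n)\ge(G-F|_T)(A),\qquad
(F-F|_T)(A_n)\to(F-F|_T)(A).
\]
Since $\Fn|_T\to F|_T$ in total variation, $\gamma\le F(A)-G(A)\le q/4$. The first part follows.

For the second part, let $\Lambda=\log(e/\Delta)$ and $L=\sqrt{2\Lambda}$, so that $\Phi(-L)\le\Delta$. Choose $M=C\sqrt\Lambda$ with $F(|y|>M)\le\Delta$. Fix $t$ and put
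\[
A=(t,\infty),\qquad B=\{\theta:x-t>Ls\},\qquad v=\int_{B^c\cap\{s>0\}}k_\theta\,d\hat\Pi_n .
\]
Lemma \ref{lem:kkt} gives $\Fn(A)\le\hat\Pi_n(B)+\int_Av\,dW_n$. On the other hand, $\hat F_n(A)\ge(1-\Delta)\hat\Pi_n(B)+\int_Av$. Let $J=(t+\Delta,\infty)\cap[-M,M]$. Since $vW_n\le\Fn$ and $\Fn(A\setminus J)\le C\Delta$,
\begin{equation}\label{finite1}
F(A)-\hat F_n(A)\le\int_Jv\,dW_n-\int_Jv+C\Delta .
\end{equation}
If $v\equiv0$ nothing more is needed. Otherwise $v>0$. Put $\psi=(1-f/(4v))_+$. Then $v\le f/4+\psi v$, and $\psi f\le v$ because $(2v-f)^2\ge0$. With \eqref{kkt}, these give
\begin{equation}\label{finite2}
\int_Jv\,dW_n-\int_Jv\le\frac14+\int_J\psi\,d(\Fn-F).
\end{equation}

It remains to bound the variation of $\psi$ on $J$. If $\theta\notin B$, $s>0$ and $y>t$, then
\[
\frac\partial{\partial y}\log k_\theta(y)=\frac{x-y}{s^2}\le\frac Ls-\frac{y-t}{s^2}\le\frac{L^2}{4(y-t)} .
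\]
Hence $v(y)(y-t)^{-\Lambda/2}$ is nonincreasing on $A$. So the positive variation of $\log v$ on $J$ is at most $(\Lambda/2)\log(1+2M/\Delta)\le C\Lambda^2$. The total variation of $\log f$ on $J$ is at most $C\Lambda$. Now $\psi$ is a nondecreasing, 1-Lipschitz function of $\log v-\log f$, with values in $[0,1]$. Its positive variation, and therefore its total variation, on $J$ is at most $C\Lambda^2$. Integration by parts bounds the last integral in \eqref{finite2} by $C\Delta\Lambda^2$. By \eqref{finite1}, the claimed bound holds for $F(A)-\hat F_n(A)$. The half line $(-\infty,t)$ is treated by reflection.

For the third part let $A=\bigcup_{j\in\mathbb Z}(j\delta,(j+u)\delta)$. Integration by parts gives $|\int_Ak_\theta-u|\le\delta\int|k_\theta'|\le\delta/s$. Choose $\delta$ so small that this is at most $\eta$ on $\supp\Pi$. Then $|F(A)-u|\le\eta$. Take $\Theta=\supp\Pi\cup(A^c\times\{0\})$. By \eqref{kkt}, $\hat\Pi_n(s>0)=\Fn(A)$, and so $\hat F_n(A)\le(u+\eta)\Fn(A)$. Since $A$ is open, $G(A)\le(u+\eta)F(A)\le(u+\eta)^2$ almost surely.
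\end{proof}

The sets used in the third part are artificial, but the worst case also occurs in a natural model. The next theorem extends the half line example of \cite{Ritov} from two scales to an interval of scales. It allows $a_n>0$, so it also covers an ordinary MLE in a family of smooth densities. The proof moves a normal component to the boundary of the parameter set by stopping a Brownian motion. This device is used by \cite{NN} in their study of identifiability.

\begin{thm}\label{th:half}
Suppose that $\Theta_n=\R_-\times[a_n,b]$ is valid, where $a_n\ge0$ and $na_n\to0$. Then, almost surely, $\hat F_n$ converges weakly to
\[
F^*=F|_{\R_-}+\tfrac12f(|y|)\,dy .
\]
That is, the limit is obtained from $F$ by giving each positive value a random sign. The total variation distance between $F^*$ and $F$ is $P(Y>0)/2$. It equals $q/4$ if and only if $X=0$ almost surely on $\{S>0\}$.
\end{thm}

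\begin{proof}
Let $p=P(Y>0)=\int_{s>0}\Phi(x/s)\,d\Pi>0$, and take a subsequence as in Lemma \ref{lem:limit}. Since $R$ is carried by $\R_-$, we have $R\ne F$, and so \eqref{limit} holds.

If $a_n>0$ and $Y_i\le0$, then $D_n(Y_i,a_n)\le1$ gives $W_n\{Y_i\}\le\sqrt{2\pi}\,a_n$. If $a_n=0$, then $W_n(\R_-)=0$. In both cases $W_n(\R_-)\le\sqrt{2\pi}\,na_n\to0$. Thus $w=0$ almost everywhere on $\R_-$. By \eqref{limit}, $R=F|_{\R_-}$ and $gw=f$ on $(0,\infty)$. In particular $\Pi_\infty(s>0)=p$, and
\begin{equation}\label{halfmass}
\int_0^\infty g=\int_{s>0}\Phi(x/s)\,d\Pi_\infty\le\frac p2 .
\end{equation}
Equality holds only if $x=0$ almost everywhere on $\{s>0\}$ under $\Pi_\infty$, and then $g$ is even.

For $0<s\le b$ we have $\int k_{(0,s)}w\le\liminf_nD_n(0,s)\le1$. Let $\tau$ be the time at which a Brownian motion started at $x\le0$ first reaches 0. The strong Markov property and the reflection principle give, for $y>0$,
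\[
k_{(x,s)}(y)=\E\bigl[k_{(0,\sqrt{s^2-\tau})}(y);\ \tau<s^2\bigr],\qquad P(\tau<s^2)=2\Phi(x/s).
\]
Therefore $\int k_{(x,s)}w\le2\Phi(x/s)$. Integrating with respect to $\Pi$ gives $\int_0^\infty gw^2=\int fw\le2p$. Hence
\[
p^2=\Bigl(\int_0^\infty gw\Bigr)^2\le\int_0^\infty g\ \int_0^\infty gw^2\le\frac p2\cdot2p .
\]
Equality must hold throughout. So $g$ is even, $w=2$ on $(0,\infty)$, and $g(y)=f(|y|)/2$ almost everywhere. Every limit point is therefore $F^*$. The last two claims follow from the formulas for $F^*$ and $p$.
\end{proof}

A fixed positive lower bound on the scale gives consistency, as noted in \citet[Remark 4]{Ritov}. A valid bound is rarely known, so one would let it decrease with $n$. By Theorem \ref{th:half}, it is useless if it decreases too fast. The next theorem gives the exact condition and the price in rate. Its second part is a sieve bound of a familiar kind, based on the convex class inequality used by \cite{vdG}. We prove it because the first part needs it without a factor of $\log n$.

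\begin{thm}\label{th:floor}
Let $\Pi$ be regular, and let $\Theta_n=\I\times[a_n,b]$ be valid, with $\I$ closed and $a_n\ge0$.
\begin{enumerate}
\item $\|\hat F_n-F\|_\infty\to0$ in probability if and only if $\I=\R$, or $|\I|=0$, or $na_n\to\infty$.
\item If $na_n\to\infty$, then $\int|\hat f_n-f|=O_P\bigl((na_n)^{-1/2+\eta}\bigr)$ for every $\eta>0$.
\item Let $\Pi=\delta_{(0,1)}$, $b=1$ and $[-1,0]\subseteq\I\subseteq\R_-$. There is a $c>0$ such that, whenever $a_n\to0$ and $na_n\to\infty$,
\[
P\bigl(\hat F_n(1)-\Phi(1)\ge c\,(na_n)^{-1/2}\bigr)\to1 .
\]
Consequently, in this model no sequence $a_n\to0$ makes $\hat F_n$ $\sqrt n$-consistent.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{The second part.} Write $a=a_n$, $\lambda=na$, and
\[
\psi=\frac{f-\hat f_n}{f+\hat f_n},\qquad h^2=\int\frac{(f-\hat f_n)^2}{f+\hat f_n}.
\]
Then $\int|\hat f_n-f|\le\sqrt2\,h$, $\int\psi\,dF=h^2/2$ and $\int\psi^2dF\le h^2$. Since $\psi\le(f/\hat f_n-1)/2$, \eqref{kkt} gives $\int\psi\,d\Fn\le0$. Thus
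\begin{equation}\label{basic}
h^2\le2\int\psi\,d(F-\Fn).
\end{equation}

Let $m$ be a normal mixture density with all scales at least $a$. The ratio $m^{(j)}/m$ is the posterior mean of $(-s)^{-j}H_j((y-x)/s)$, where $H_j$ is the Hermite polynomial. By Jensen's inequality, $\int|m^{(j)}/m|^rm\le C_{j,r}a^{-jr}$ for $r\ge1$.

Now $\psi=\tanh(z/2)$ with $z=\log f-\log\hat f_n$. Every derivative of $\tanh(z/2)$ of positive order in $z$ is $O(e^{-|z|})$. Fix an integer $\nu\ge1$, on which the constants below may depend. By the chain rule, $|\psi^{(\nu)}|$ is bounded by a finite sum of terms
\[
Ce^{-|z|}\prod_i\bigl|m_i^{(j_i)}/m_i\bigr|,\qquad m_i\in\{f,\hat f_n\},\quad j_i\ge1,\quad\sum_ij_i=\nu .
\]
We have $fe^{-2|z|}\le\min(f,\hat f_n)$. H\"older's inequality with respect to $\min(f,\hat f_n)\,dy$ therefore gives
\begin{equation}\label{deriv}
\int(\psi^{(\nu)})^2dF\le Ca^{-2\nu}.
\end{equation}

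Choose $M=C\sqrt{\log\lambda}$ with $F(|y|>M)\le1/\lambda$, and let $\delta=a\lambda^{-1/(2\nu)}$. Then $\delta M\to0$. Cover $[-M,M]$ by at most $3M/\delta$ disjoint intervals $J$ of length $\delta$ that meet it. On each of them $f$ varies by a bounded factor. Let $d_J$ be the supremum of $|(\Fn-F)(J')|$ over the subintervals $J'$ of $J$. Conditioning on the number of observations in $J$ and applying the Dvoretzky--Kiefer--Wolfowitz inequality gives $\E d_J^2\le CF(J)/n$. Integration by parts and the Sobolev inequality on an interval give
\[
\Bigl|\int_J\psi\,d(\Fn-F)\Bigr|\le d_J\Bigl(\sup_J|\psi|+\int_J|\psi'|\Bigr)
\le\frac{Cd_J}{F(J)^{1/2}}\Bigl(\int_J\bigl(\psi^2+\delta^{2\nu}(\psi^{(\nu)})^2\bigr)dF\Bigr)^{1/2}.
\]
Put $V^2=\sum_Jd_J^2/F(J)$. Sum over $J$ and use the Cauchy--Schwarz inequality, \eqref{basic} and \eqref{deriv}:
\[
h^2\le CV(h+\lambda^{-1/2})+2(F+\Fn)(|y|>M).
\]
Hence $h^2\le C\bigl(V^2+\lambda^{-1}+\Fn(|y|>M)\bigr)$. The right side has expectation $O(\lambda^{-1+1/(2\nu)}\sqrt{\log\lambda})$, and $\nu$ is arbitrary.

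\medskip
\emph{Sufficiency in the first part.} The case $na_n\to\infty$ has just been proved. In the other two cases we may therefore pass to subsequences and assume $a_n\to0$. Since $F$ is continuous, it is enough to show that $G=F$ in Lemma \ref{lem:limit}, and we may assume \eqref{limit}.

If $\I=\R$, then $\int k_{(x,s)}w\le1$ for all $x$ and $0<s\le b$. Letting $s\to0$ gives $w\le1$ almost everywhere. So $F\le G$, and hence $F=G$. If $|\I|=0$, then $R=0$, since $R\le F$ and $R$ is carried by $\I$. So $\int g=\int gw=1\ge\int gw^2$. This gives $\int g(w-1)^2\le0$, and again $F=G$.

\medskip
\emph{Necessity in the first part.} Suppose that $|\I|>0$, that $\I\ne\R$, and that $na_n\le\lambda$ for a fixed $\lambda>0$ and all $n$ in an infinite set $N$. Consistency would force $W_n$ to converge to Lebesgue measure. We show that the gaps between the observations prevent this.

Fix a compact $K\subseteq\I$ with $|K|>0$. Let $O_j$ be its open $1/j$-neighborhood, and let $J$ be a compact interval containing $O_1$. Put $\sigma=\lambda/n$ and $\tilde f_n(x)=\int k_{(x,\sigma)}\,d\Fn$. We claim that almost surely, for all positive integers $j$ and $m$,
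\begin{equation}\label{gaps}
\int_{O_j\setminus K}\tilde f_n\to F(O_j\setminus K),\qquad
\liminf_n\int_K(1-m\tilde f_n)_+>0 .
\end{equation}
Replacing one observation changes each integral by $O(1/n)$. By the bounded differences inequality \citep{McD} and the Borel--Cantelli lemma, it is enough to check \eqref{gaps} for the expectations. The first statement holds because $\E\tilde f_n\to f$ in $L_1$.

For the second, choose $L$ with $4\Phi(-L)\|f\|_\infty\le1/(2m)$. Let $H_x$ be the event that no observation is within $L\sigma$ of $x$. For large $n$, uniformly in $x$,
\[
P(H_x)\ge\Bigl(1-\frac{2L\lambda\|f\|_\infty}n\Bigr)^n,\qquad
\E[\tilde f_n(x)\mid H_x]\le4\Phi(-L)\|f\|_\infty .
\]
Thus $\E(1-m\tilde f_n(x))_+\ge P(H_x)/2$ is bounded away from zero, and \eqref{gaps} holds.

Fix a sample sequence in $\Omega_0$ satisfying \eqref{gaps}. Suppose that $\hat F_n\to F$ along a subsequence of $N$, and refine it as in Lemma \ref{lem:limit}. Since $F(\I^c)>0$, we have $R\ne F$ and $g>0$. Then $G=F$ forces $w=1$ almost everywhere.

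For small $\delta$ the function $g_\delta$ in the proof of Lemma \ref{lem:limit} is positive and continuous, and $\hat f_n\ge g_{n,\delta}\to g_\delta$ uniformly on $J$. So there is an integer $m$ such that eventually $W_n|_J\le m\Fn$. Let $u_n(x)=\int_Jk_{(x,\sigma)}\,dW_n$. Then $u_n\le m\tilde f_n$ everywhere. Also $u_n\le D_n(\cdot,\sigma)\le1$ on $K$, since eventually $a_n\le\sigma\le b$. Therefore
\[
\int_{O_j}u_n\le|K|-\int_K(1-m\tilde f_n)_++m\int_{O_j\setminus K}\tilde f_n .
\]
The measures $u_n\,dx$ converge weakly to Lebesgue measure on $J$. Hence the lower limit of the left side is at least $|O_j|\ge|K|$. This contradicts \eqref{gaps} for large $j$, because $F(O_j\setminus K)\to0$. We conclude that $\liminf_{n\in N}\|\hat F_n-F\|_\infty>0$ almost surely.

\medskip
\emph{The third part.} Write again $a=a_n$ and $\lambda=na$. Let $d(\theta)=\min\{1,|x|+1-s\}$ and $\bar d=\int d(\theta)\,d\hat\Pi_n(\theta)$. On $\Theta_n$ we have $(1-x)/s\ge1+d(\theta)$, and so
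\begin{equation}\label{expose}
\hat F_n(1)-\Phi(1)\ge\varphi(2)\,\bar d .
\end{equation}
We show that fitting the local fluctuations of the sample requires $\bar d\ge c\lambda^{-1/2}$. For $t\in[-1,0]$ put
\[
\xi(t)=\int\frac{k_{(t,a)}}{\varphi}\,d\Fn-1,\qquad
\zeta(t)=\int\frac{k_{(t,2a)}}{\varphi^2}\,d\Fn .
\]
By convexity, $1/\hat f_n\ge1/\varphi-(\hat f_n-\varphi)/\varphi^2$. Hence $D_n(t,a)\le1$ implies
\begin{equation}\label{fit}
\xi(t)\le\int k_{(t,a)}\frac{\hat f_n-\varphi}{\varphi^2}\,d\Fn\le\zeta(t)\int r_\theta(t)\,d\hat\Pi_n(\theta),
\end{equation}
where $r_\theta(t)=\sup_y2e^{-3(y-t)^2/(8a^2)}\bigl(k_\theta(y)-\varphi(y)\bigr)_+$.

If $d(\theta)\le1/2$, then $r_\theta(t)\le2\|k_\theta-\varphi\|_\infty\le Cd(\theta)$. For any $\theta\in\Theta_n$, dropping $\varphi$ and maximizing over $y$ gives
\[
r_\theta(t)\le\frac1s\exp\Bigl(-\frac{(x-t)^2}{2s^2+8a^2/3}\Bigr).
\]
The integral of this bound over $t$ is at most $C$, because $s\ge a$. Thus $\int_{-1}^0r_\theta(t)\,dt\le Cd(\theta)$ for all $\theta\in\Theta_n$. By \eqref{fit}, for any constant $C_0>0$,
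\begin{equation}\label{fit2}
\int_{-1}^0\xi(t)_+\ind(\zeta(t)\le C_0)\,dt\le CC_0\,\bar d .
\end{equation}

Both $\xi(t)+1$ and $\zeta(t)$ are averages of i.i.d.\ variables. For $j\le4$, the $j$th moment of a summand is of order $a^{1-j}$ as $a\to0$, uniformly in $t\in[-1,0]$. So for a suitable $C_0$ and large $n$,
\[
\E\xi=0,\quad \frac c\lambda\le\E\xi^2\le\frac C\lambda,\quad \E\xi^4\le\frac C{\lambda^2},\quad
\E\zeta\le C_0-1,\quad \operatorname{Var}\zeta\le\frac C\lambda .
\]
H\"older's inequality gives $\E\xi_+=\frac12\E|\xi|\ge\frac12(\E\xi^2)^{3/2}(\E\xi^4)^{-1/2}\ge c\lambda^{-1/2}$. The Cauchy--Schwarz and Chebyshev inequalities give $\E[\xi_+\ind(\zeta>C_0)]\le C/\lambda$.

Finally, $\int_{-1}^0k_{(t,a)}(y)\,dt\le C\varphi(y)$ for all $y$ when $a\le1/2$. So replacing one observation changes $\int_{-1}^0\xi_+$ by at most $C/n$. By the Efron--Stein inequality its variance is $O(1/n)$, which is $o(1/\lambda)$. Hence the left side of \eqref{fit2} exceeds $c\lambda^{-1/2}$ with probability tending to one, and \eqref{expose} gives the stated bound.

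For the last claim, note that $\sqrt n\,\lambda^{-1/2}=a_n^{-1/2}\to\infty$. If $na_n\not\to\infty$, then $\hat F_n$ is inconsistent by the first part.
\end{proof}

\section{Examples and remarks}

\begin{example}
A true assumption can do harm even when the MLE is consistent. Let the data be standard normal and $a=n^{-2/3}$. Over $\R_-\times[a,1]$, Theorem \ref{th:floor} shows that $\|\hat F_n-\Phi\|_\infty\ge cn^{-1/6}$ with probability tending to one. Over the larger set $\R\times[a,1]$ the error is $O_P(n^{-1/2})$.

To see this, note that for $s>a$ the function $D_n(\cdot,s)$ is a Gaussian average of $D_n(\cdot,a)$. The latter is at most 1 and vanishes at infinity. So $D_n(\cdot,s)<1$, and $\hat\Pi_n$ is carried by $\{s=a\}$. By Lemma \ref{lem:kkt}, $k_\theta(y)\,dW_n(y)\,d\hat\Pi_n(\theta)$ is a coupling of $\hat\Pi_n$ and $\Fn$. As in the proof of Theorem \ref{th:half}, $W_n(\R)\le\sqrt{2\pi}\,na$. With $L=2\sqrt{\log n}$, the coupling therefore gives the event $|y-x|>La$ probability at most $ne^{-L^2/2}=1/n$. Also $P(|\eps|>L)\le1/n$. Hence
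\[
\|\hat F_n-\Phi\|_\infty\le\|\Fn-\Phi\|_\infty+2La+2/n .
\]
\end{example}

\begin{example}
\citet[Remark 3]{Ritov} also considers the assumption that $X$ and $S$ are independent. This is not a support restriction, and it can cost more than $1/4$. Let the data be standard normal. Assume that $X\le0$, that $S\in\{0,1\}$, and that the two are independent. With $r=P(S=1)$ and $X\sim Q$, the log-likelihood is
\[
\sum_{Y_i\le0}\log\bigl((1-r)Q\{Y_i\}\bigr)+\sum_{Y_i>0}\log\Bigl(r\int\varphi(Y_i-x)\,dQ(x)\Bigr).
\]
Thus $\hat r=\Fn(0,\infty)$. For $Y_i\le0$, differentiating in the direction of $\delta_{Y_i}$ gives $\hat Q\{Y_i\}\ge1/n$. So $\hat Q\ge\Fn|_{\R_-}$, and the remaining mass $\hat r$ of $\hat Q$ lies where $\Phi\le1/2$. Almost surely,
\[
\hat F_n(0,\infty)=\hat r\int\Phi\,d\hat Q\le\hat r\Bigl(\int_{\R_-}\Phi\,d\Fn+\frac{\hat r}2\Bigr)\to\frac12\Bigl(\frac18+\frac14\Bigr)=\frac3{16}.
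\]
The asymptotic error is 0 with no assumption, $1/4$ with the support restriction, and at least $5/16$ when independence is added. We do not know the worst possible error under independence.
\end{example}

\begin{remark}
The constant $1/4$ depends neither on normality nor on the dimension. Let $k_\theta(y)=s^{-d}\kappa((y-x)/s)$ on $\R^d$, where $\kappa$ is a positive continuous density with $|z|^d\kappa(z)\to0$ as $|z|\to\infty$. Then $\kappa$ is bounded and uniformly continuous. With $z=(y-x)/s$ we have $k_\theta(y)=|y-x|^{-d}|z|^d\kappa(z)$ for $y\ne x$, and also $k_\theta\le Cs^{-d}$. So \eqref{kernel} holds. The proofs of Lemmas \ref{lem:kkt} and \ref{lem:limit} and of \eqref{quarter} use only the kernel properties listed at the start of Section 2 and the weak continuity of the components in $\theta$. Thus \eqref{quarter} holds, for example, for Laplace, logistic and Student mixtures, and for spherical normal mixtures in every dimension.
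\end{remark}

\begin{remark}
Lemma \ref{lem:limit} needs a degenerating component to concentrate near the observations that it explains. This fails for general covariance matrices, and so does the bound. Let the truth be $N(0,I_2)$. Allow as components the truth and the singular normal laws $\delta_x\otimes N(m,1)$, $x\in\R$, with $m$ fixed. At any observation, a mixture that charges the vertical line through it is infinitely more likely than one that does not. The GMLE therefore puts mass $1/n$ on each of these $n$ lines, and converges to $N((0,m),I_2)$. The total variation distance of this limit from the truth tends to 1 as $m\to\infty$.
\end{remark}

\end{document}
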